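# The Parity Source Coder and correlated sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent unbiased bits, parity checks of degree $K$ approach the Shannon bound exponentially fast in $K$. We ask what remains of this law when the source has memory. For the symmetric binary Markov chain below Gray's critical distortion, parity checks alone stay at a finite distance from the bound. Adding look-up tables, with each output still reading at most $K$ compressed bits at fixed positions, reduces the gap to at most $\exp[-K\min(\Lambda,\log4)+o(K)]$, where $\Lambda$ is explicit. No decoder of this kind has an exponent larger than $\Lambda$. For almost every distortion in this range, $\Lambda$ is attained if and only if $\Lambda\le\log 4$.

## I. Introduction

The Parity Source Coder (PSC) represents $M$ source bits by $N=RM$ compressed bits, and recovers each source bit as the parity of $K$ of them. Using the cavity method, Ciliberti and Mézard [1] found that its distortion exceeds the Shannon value $D$ by a term of exponential order $e^{-K\Delta}$, where
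$$\Delta=\alpha\Big(1-\frac1{\cosh z}\Big),\qquad \alpha=\frac1R,\qquad z=\frac12\log\frac{1-D}{D}.$$
They warn that this result is confined to uncorrelated sources. We ask whether the restriction belongs to the parity gate, or to every decoder which reads $K$ bits.

Bits are written as spins $\pm1$, logarithms are natural, and $h$ is the binary entropy. A decoder $f:\{\pm1\}^N\to\{\pm1\}^M$ is *$K$-local* if each output $f_a$ depends only on a fixed set $\partial a$ of at most $K$ inputs. As in [1], the encoder is optimal, so the distortion is
$$D(f)=M^{-1}\,\mathbb E\min_y d_H(x,f(y)),$$
where $d_H$ is the Hamming distance.

We consider the following sources.

**(H)** Let $\omega_a$ be a stationary finite Markov chain whose transition probabilities are all positive, and let $\xi_a=\pm1$ be a function of $\omega_a$. The source $x$ is obtained by flipping each $\xi_a$ independently with probability $D_0<1/2$. We call it *symmetric* if $\xi$ and $-\xi$ have the same law.

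Let $H$ be the entropy rate of $x$. Fix $0<D<D_0$ and set
$$R\log2=H-h(D),\qquad \Lambda=\alpha\log\cosh z .\tag{1}$$
Then $D$ is the Shannon distortion at rate $R$, as our bounds also show. Let $\varepsilon_K$ be the infimum of $D(f)-D$ over all $M$ and all $K$-local decoders with $N\le RM$. Concatenating copies of a decoder changes neither rate nor distortion, so $M$ may always be taken large.

The main example is the *symmetric Markov chain*, which changes sign with probability $p\in(0,1/2)$ at each step. Put $\rho=1-2p$. Gray [2] showed that its rate-distortion function is given by (1) up to the critical distortion $D_c$ defined by
$$1-2D_c=\frac{2\sqrt\rho}{1+\rho}.$$
This chain satisfies (H), and is symmetric, for every $D_0<D_c$. Indeed, take $\omega_a=(\xi_a,s_a)\in\{\pm1\}^2$ with transition probabilities
$$\frac14\Big[1+\rho\,s_{a-1}s_a+\frac{\sqrt\rho}{1-2D_0}\,\xi_a(s_{a-1}+s_a)\Big]>0 .$$
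After the flips, this kernel becomes $\frac14(1+\sqrt\rho\,s_{a-1}x_a)(1+\sqrt\rho\,x_as_a)$. Hence $x$ is a Markov chain with correlation $\rho$.

We prove three results. The constants $c,C>0$ depend only on the source and on $D$, and $K$ is large.

**(A) The exponential law survives.** For a symmetric source satisfying (H), and $0<D<D_0$,
$$cK^{-2}e^{-K\Lambda}\ \le\ \varepsilon_K\ \le\ \exp\big[-K\min(\Lambda,\log4)+o(K)\big].\tag{2}$$
Without symmetry the lower bound still holds, and the upper bound holds with $\Lambda$ replaced by a positive constant.

**(B) Parity alone fails.** For the symmetric Markov chain and $0<D<D_c$, every decoder of the form $f_a=\pm\prod_{i\in\partial a}y_i$ with $N\le RM$ satisfies, whatever its degrees,
$$D(f)-D\ \ge\ \frac{R\,[\log2-h(p)]}{2z}.\tag{3}$$

**(C) The threshold $\log 4$ is sharp.** For the same chain and $0<D<D_c$, let $\kappa=\rho/(1-2D)^2$. Assume that
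$$\inf_{j\ge0}\ (j+1)^2\operatorname{dist}(2^j\kappa,\mathbb Z)>0 .\tag{4}$$
Then $\varepsilon_K\ge K^{-31}16^{-K}$. If moreover $\Lambda>\log4$, then $\limsup_K K^{-1}\log(1/\varepsilon_K)<\Lambda$.

Condition (4) holds for every non-dyadic rational $\kappa$. By the Borel–Cantelli lemma it holds for almost every $D$.

For example, $p=0.4$ and $D=0.1<D_c\simeq0.127$ give $R\simeq0.502$. The optimal exponent is then exactly $\Lambda\simeq1.018$, while every pure parity decoder has a gap above $0.004$. Note also that
$$R\log 2\le z\tanh z-\log\cosh z\le\log\cosh z,$$
so that $\Lambda\ge\log2$. For symmetric sources the exponent is therefore at least $\log 2$, however long the correlation time.

For independent unbiased bits, rigorous upper bounds on the distortion of parity codes were obtained by Martinian and Wainwright [3], and lower bounds in [4,5]. The closest result to ours is that of Mazumdar, Chandar and Wornell [6]. For memoryless sources they show that a gap $\varepsilon$ corresponds to a locality of order $\log(1/\varepsilon)$. For sources with memory, the bounds we know of rest on cutting the source into separately described blocks, as in [7,8], and decay only as a power of $K$. Result (A) makes the decay exponential and, for symmetric sources with $\Lambda\le\log4$, identifies the exponent.

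Several of our tools are borrowed. The combination of a second moment with concentration follows [3], and the comparison with a test channel follows [5]. Passing uniform bits through a table to shape their law goes back to Gallager [9]; nonlinear sparse codes were studied in [10]. Conditioning on inputs of high degree and exploiting dyadic probabilities are known techniques for local samplers [11,12].

## II. Construction of the coder

Define $D_1$ by $(1-2D_1)(1-2D)=1-2D_0$, and let $\hat x$ be $\xi$ with each spin flipped with probability $D_1$. Then $x$ is the output of the channel $W$ which flips each spin of $\hat x$ with probability $D$. Our decoder will imitate the law of $\hat x$. We set
$$B=\frac1{\cosh z}=2\sqrt{D(1-D)},\qquad \ell=\lfloor K^{1/7}\rfloor,\qquad J=\lceil K/\sqrt\ell\,\rceil .$$
The sites are divided into $n=M/\ell$ *blocks* of length $\ell$, and the blocks into *segments* of $J$ blocks. We let $M\to\infty$ at fixed $K$, along multiples of $J\ell$.

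**Independent blocks.** We first show that $o(K)$ shared fair bits per block can carry all the correlations between blocks.

Call *junction* the pair of hidden states on the two sides of a segment boundary, including the two outer boundaries. Given the junctions, the segments are independent Markov bridges. Given its past, each junction is within total variation distance $\theta\le e^{-cK\sqrt\ell}$ of its stationary law.

Replace the junctions by independent ones, keeping the bridges and the noises. This defines a source $x'$, with law $P'$. Coupling the junctions one after another gives $\Pr(x_a\ne x_a')\le2\theta$. Hence the entropy per site of $x'$ is at most $H+h(2\theta)$.

We now use an elementary fact: *a law on a finite product set, with all masses at least $2^{-j}$, is the uniform mixture of $2^j$ product laws.* To see this, list the points so that consecutive ones differ in one coordinate. Lay their masses along $[0,1)$, and cut this interval into $2^j$ equal cells. Each cell meets at most two consecutive points, and any law on two such points is a product.

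Apply this fact to the law of a junction. We obtain a *seed* of $O(1)$ fair bits, given which its two states are independent.

Next fix the two junction seeds of a segment, and consider the $2J$ first and last states of its blocks. Their joint law is supported on a product set, with all masses at least $c^J$. A further seed of $O(J)$ fair bits therefore makes these states independent.

Let $v$ denote all the seeds. They contain $O(n)$ bits in total. Given $v$, the blocks of $\hat x$ are independent. The law $\mu_{b,v}$ of block $b$ depends only on its position in its segment and on three seeds, that is, on $O(J)$ bits.

Let $\mu$ be the original stationary law of $\ell$ consecutive symbols $\hat x_a$. Changing the two end states of a bridge changes the probability of any word by a bounded factor. Thus, for a constant $C_0$,
$$C_0^{-1}\mu\le\mu_{b,v}\le C_0\,\mu,\qquad \mu_{b,v}\ge D_1^{\ell}.\tag{5}$$

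**Opposite pairs.** We next need a law $\Pi_{b,v}$ on pairs of words $(X^+,X^-)$, with both marginals equal to $\mu_{b,v}$, such that
$$\mathbb E\,B^{\,d_H(X^+,X^-)}\le e^{-\gamma\ell+o(\ell)}\tag{6}$$
uniformly in $b$ and $v$. Two independent words give $\gamma=D_1(1-B)>0$. For a symmetric source we claim that one can have $d_H(X^+,X^-)\ge\ell-C\sqrt\ell$ surely, so that
$$\gamma=\log\cosh z .$$

The proof uses the classical passage from a variance inequality to the expansion of sets [13]. Generate the hidden chain by independent random maps, whose values at different states are independent. Resample one map, the initial state, or one noise variable. Conditionally on the original trajectory, the new trajectory merges with it at each later step with probability at least $c$. The number of changed symbols therefore has a bounded conditional second moment.

Let $A,A'$ be sets of words at distance greater than $s$, and put $g=(1-d_H(\cdot,A)/s)_+$. The Efron–Stein inequality [14], in the form $\operatorname{Var}g\le\sum_j\mathbb E(g-g^{(j)})_+^2$, gives
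$$\mu(A)\,\mu(A')\le\operatorname{Var}_\mu g\le\frac{C\ell}{s^2}\,[1-\mu(A')].\tag{7}$$
Choose $s=O(\sqrt\ell)$ such that $C\ell/s^2\le1/(2C_0^3)$.

Let $\mu_1=\mu_{b,v}$, and let $\mu_2$ be its image under global reversal. By symmetry, both satisfy (5). If $\mu_2(A')>1/2$, then $\mu(A')>1/(2C_0)$, and (5) and (7) give $\mu_1(A)\le1-\mu_2(A')$. The case $\mu_1(A)>1/2$ is the same with the roles exchanged.

Thus $\mu_1(A)+\mu_2(A')\le1$ for all sets at distance greater than $s$. By Strassen's theorem [15], this condition means that $\mu_1$ and $\mu_2$ can be coupled within distance $s$. Reversing the second word proves the claim.

**The decoder.** A *socket* is attached to one compressed bit, and returns that bit multiplied by an independent uniform sign. The signs and the wiring are part of the code. Block $b$ is decoded as follows.

1. Each seed bit is the product of two *seed sockets*. The block reads the three seeds it needs.
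2. The block reads $\ell^2$ groups of $\ell^4$ *coarse sockets* of its own.
3. It reads $k$ *parity sockets* of its own, with values $w_1,\dots,w_k$. Here $k=K-o(K)$ is the largest odd integer for which at most $K$ sockets are read in all.
4. It forms an *address* in $[0,1)$. The first $\ell^2$ binary digits are the products of the coarse groups. The remaining digits are $w_1w_j$ for $2\le j\le k-2$.
5. The masses of $\Pi_{b,v}$ are laid along $[0,1)$, and the address selects a pair $(X^+,X^-)$.
6. The output is $X^+$ or $X^-$ according to the sign of $\zeta\,w_1\cdots w_k$. The uniform sign $\zeta$ is part of the code. It is drawn independently for each block, each value of its three seeds, and each pair.

Seed and coarse sockets are attached independently and uniformly. The $kn$ parity sockets are attached uniformly at random, subject to bit $i$ receiving a prescribed number $d_i\in\{d,d+1\}$ of them, where $d=\lfloor kn/N\rfloor$.

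For uniform socket values, the address and $w_1\cdots w_k$ are independent and uniform. Each pair is selected with its correct probability up to an error $2^{-k}$. By (5), the output law $\tilde\mu_{b,v}$ thus satisfies
$$r_{b,v}:=\frac{\mu_{b,v}}{\tilde\mu_{b,v}},\qquad |r_{b,v}-1|\le\delta_K=2^{-K+o(K)},\qquad \mathrm{KL}(\mu_{b,v}\Vert\tilde\mu_{b,v})\le\delta_K^2 .\tag{8}$$
The square in the last bound is the origin of $\log 4$.

Call an address *ambiguous* if its first $\ell^2$ digits do not determine the pair. This has probability at most $4^\ell2^{-\ell^2}$.

## III. The Shannon bound

We now prove the upper bound in (A). Fix $0<\nu<\min(\alpha\gamma,\log4)$ and set
$$\eta=e^{-K[\min(\alpha\gamma,\log4)-\nu]},\qquad I=R\log2+\eta,\qquad N=\lceil M(R+3\eta)\rceil .$$
The small excess of rate will be removed at the end. Write $f_b(y)$ for the output of block $b$, and define
$$L_y(x)=\prod_b r_{b,v(y)}\big(f_b(y)\big)\,W\big(x_b\,|\,f_b(y)\big),$$
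$$Z=2^{-N}\sum_y\frac{L_y(x)}{P'(x)}\ \mathbf 1\big\{L_y(x)\le e^{MI}P'(x),\ \ d_H(x,f(y))\le M(D+\eta)\big\}.$$
Expectations are over the code and over $x\sim P'$.

**First moment.** For fixed $y$, all socket values are independent and uniform. The weights $r$ then restore the exact block laws. So $\mathbb EZ$ is the probability of the event in braces when $v$ is uniform, $\hat x\sim\prod_b\mu_{b,v}$, and $x\sim W(\cdot|\hat x)$.

Under this law $x\sim P'$, and successive segments form a stationary 1-dependent sequence. By the law of large numbers and the Shannon–McMillan theorem, $M^{-1}\log(L_y/P')$ converges in probability to a limit which is at most
$$\delta_K^2-h(D)+H+h(2\theta)<I .$$
The fraction of errors converges to $D$. Hence $\mathbb EZ\to1$.

**Second moment.** Write $\mathbb EZ^2=2^{-N}\sum_UT(U)$. Here $U$ is the set where two compressed words $y,y'$ differ, and $T(U)$ is the expected product of their two summands. A socket is *hit* if it is attached to $U$.

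Let $\delta=|U|/N$, and let $\tilde\delta$ be the fraction of parity sockets which are hit. Both $\tilde\delta/\delta$ and $(1-\tilde\delta)/(1-\delta)$ lie in $[1/2,2]$. Put $m=1-2\delta$ and $\tilde m=1-2\tilde\delta$.

The hit parity sockets form a uniform subset of given size. In upper bounds, we may therefore treat them as independently hit with probability $\tilde\delta$, at the cost of a factor $kn+1$. We distinguish three ranges of $\delta$.

*The range $\ell^{-2}\le\delta\le1-\ell^{-2}$.* Drop the indicators, and fix $x$, the signs $\zeta$, and the two seed vectors $v,v'$. As a function of the sockets of block $b$, let
$$g=\frac{r_{b,v}(f_b)\,W(x_b|f_b)}{P'(x_b|v)},$$
and define $g'$ likewise with $v'$. These functions have mean one and are bounded by $e^{C\ell}$.

Consider their Fourier expansions in products of sockets. Every nonempty product of address digits and of $w_1\cdots w_k$ contains at least two sockets, so there is no linear term. If the address is truncated to its first $\ell^2$ digits, all nonconstant terms have degree at least $\ell^4$. This truncation changes the function only at ambiguous addresses. The total squared weight in degrees between $2$ and $\ell^4-1$ is thus at most $e^{C\ell}2^{-\ell^2}$.

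The socket values at $y$ and $y'$ have independent correlations, each equal to $m$ or $\tilde m$. With $\bar m=\max(|m|,|\tilde m|)\le1-\ell^{-2}$, Cauchy–Schwarz gives
$$\mathbb E[gg']\le1+\bar m^2e^{C\ell}\big[2^{-\ell^2}+(1-\ell^{-2})^{\ell^4-2}\big]\le1+\bar m^2 .$$

Each seed bit has correlation $m^2$ between $y$ and $y'$. The law of $(v,v')$ is therefore at most $(1+m^2)^{Cn}$ times the uniform law. Since the uniform average of $P'(x|v)$ is $P'(x)$, summing over $x$ yields
$$T(U)\le(kn+1)\,e^{Cn(m^2+\tilde m^2)} .$$
For uniform $U$, both $m$ and $\tilde m$ are sub-Gaussian with variance parameter at most $2/N$. As $n/N=O(1/\ell)$, this range contributes at most $2(kn+1)$ to $\mathbb EZ^2$.

In the other two ranges we use the truncation. It gives $L_yL_{y'}/P'\le e^{MI}\sqrt{L_yL_{y'}}$. Summing over $x$, we get
$$T(U)\le e^{MI}\,\mathbb E\prod_b\psi_b,\qquad \psi_b=\mathbb E\big[\sqrt{r\,r'}\;B^{\,d_H(f_b(y),f_b(y'))}\ \big|\ \text{wiring},v,v'\big],\tag{9}$$
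where $r,r'$ are the weights of the two outputs.

Call a block *odd* if an odd number of its parity sockets are hit. Call it *spoiled* if one of its seed or coarse sockets is hit. We have three bounds:

- Always $\psi_b\le1$, by Cauchy–Schwarz and $\mathbb Er=1$.
- An odd block has $\psi_b\le3/4$. If its seeds and its pair agree at $y$ and $y'$, the outputs are the two members of that pair. Otherwise the signs $\zeta$ are independent, and with probability at least $1/2$ the outputs are at distance at least $d_H(X^+,X^-)/2$, where $(X^+,X^-)$ is the pair at $y$. In both cases (6) and (8) give $\psi_b\le\frac12+o(1)$.
- An odd unspoiled block has $\psi_b\le\beta$, where $\beta=e^{-\gamma\ell+o(\ell)}$. Indeed, unless the address is ambiguous, its outputs are the two members of one pair.

*The range $K^{-12}\le\delta<\ell^{-2}$ or $\delta>1-\ell^{-2}$.* The second bound gives
$$\mathbb E\prod_b\psi_b\le(kn+1)\,e^{-n(1-\tilde m^k)/8}\le(kn+1)\,e^{-n\min(k\delta,1)/16},$$
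where, for $\delta$ near one, we used that $k$ is odd. There are at most $e^{Nh(\delta)}$ sets of this size. Since $N=O(\ell n)$, we have $Nh(\delta)=o(n\min(k\delta,1))$ uniformly in this range. The sum of $\mathbb E\prod_b\psi_b$ over these sets is therefore at most $(N+1)(kn+1)$.

*The range $\delta<K^{-12}$.* Put $j=|U|$. There are at most $Kn$ seed and coarse sockets, and each serves at most $K$ blocks. By the binomial tail bound, at most $K^4\delta n$ blocks are spoiled, except with probability
$$(e/K^2)^{K^3\delta n}\le e^{-K^2j}.$$

On the complementary event, expose one by one the $j'\ge dj$ parity sockets attached to $U$. Each falls in a spoiled or previously hit block with conditional probability at most $K^5\delta$. If this happens $Y$ times, at least $j'-2Y$ unspoiled blocks are hit exactly once. With $\beta_*=\max(\beta,\sqrt{K^5\delta})\le1/2$,
$$\mathbb E\,\beta_*^{\,j'-2Y}\le\beta_*^{\,j'}\big(1+K^5\delta\,\beta_*^{-2}\big)^{j'}\le(2\beta_*)^{dj}.$$
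The sum of $\mathbb E\prod_b\psi_b$ over this range is thus at most
$$\sum_{j<K^{-12}N}\binom Nj\Big[(2\beta)^{dj}+(4K^5\delta)^{dj/2}+e^{-K^2j}\Big]\le e^{N(2\beta)^d}+N+e^{Ne^{-K^2}}.$$
For the middle term we used $\binom Nj\le(e/\delta)^j$ and $4K^5\delta\le\sqrt\delta$. Now $d\ell=\alpha K+o(K)$, so $(2\beta)^d=e^{-\alpha\gamma K+o(K)}$. The last display is therefore at most $(N+2)e^{M\eta}$.

**From moments to distortion.** Since $2^{-N}e^{MI}\le e^{-M\eta}$, the three ranges give $\mathbb EZ^2=O(M^2)$ at fixed $K$. Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ is at least of order $M^{-2}$. Some code therefore reproduces $x'$ within distance $M(D+\eta)$ with at least this probability.

The source $x'$ is a function of independent variables, each affecting at most $2J\ell$ sites. By the bounded differences inequality [14], its distance to the code deviates from the mean by a fixed fraction of $M$ only with exponentially small probability. The distortion is thus at most $D+\eta+o(1)$ for $x'$, and at most $D+\eta+2\theta+o(1)$ for $x$.

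Finally, append about $3\eta M/R$ sites which are decoded as a constant. This restores the rate $R$ and gives $\varepsilon_K\le C\eta$. As $\nu$ is arbitrary, the upper bound in (A) follows.

## IV. Lower bounds

Let $f$ be a decoder with $N\le RM$, and put $\varepsilon=D(f)-D$. Let the encoder choose $y$ uniformly among the minimizers, and let $e_a=x_af_a(y)$.

We compare the law $\mathbb P$ of $(y,e)$ with the product law $\mathbb Q$ in which $y$ is uniform and each $e_a$ equals $-1$ with probability $D$. The pair $(y,e)$ has entropy $H(x)+H(y|x)$, and $H(x)\ge MH$. Using (1), we obtain
$$2zM\varepsilon\ \ge\ \mathrm{KL}(\mathbb P\Vert\mathbb Q)+H(y|x)+(RM-N)\log2 .\tag{10}$$

**Local decoders.** The *degree* of a compressed bit is the number of outputs which read it. Call the bit *light* if its degree is at most $K^2$. At most $M/K$ bits are not light.

Let $S_i(y)$ be the set of outputs which change when $y_i$ is flipped, and let $s_i=|S_i(y)|$. Define
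$$\sigma=\frac1M\,\mathbb E_{\mathbb P}\sum_{i\text{ light}}s_i\ \le K .$$

By optimality of the encoder, errors never form a strict majority of $S_i(y)$. Under $\mathbb Q$, given $y$, such a majority has probability at least $c\,\varphi(s_i)$ when $s_i\ge1$, where $\varphi(s)=B^s/(s+2)$. This follows by keeping the single binomial term with $\lfloor s_i/2\rfloor+1$ errors.

Each output belongs to at most $K$ of the sets $S_i(y)$. Finner's inequality [16] states that, for events determined by independent variables, each variable being used at most $K$ times, the probability of the intersection is at most the product of the probabilities raised to the power $1/K$. Applying it given $y$, we find
$$\mathrm{KL}(\mathbb P\Vert\mathbb Q)\ge\frac cK\,\mathbb E_{\mathbb P}\sum_{i:\,s_i\ge1}\varphi(s_i).$$

If $s_i=0$, then $y_i$ is uniform given $x$ and the other bits. Hence $H(y|x)\ge\log2\cdot\mathbb E\,\#\{i:s_i=0\}$. The last term of (10) counts as $RM-N$ further light bits with $s_i=0$.

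There are then at least $M(R-1/K)$ light bits, and $\varphi$ is convex and decreasing. Jensen's inequality gives
$$\varepsilon\ \ge\ \frac cK\,\varphi\Big(\frac{\sigma}{R-1/K}\Big)\ \ge\ cK^{-2}e^{-\Lambda\sigma}.\tag{11}$$
Since $\sigma\le K$, this completes the proof of (A).

**Parity decoders.** From now on the source is the symmetric Markov chain. Under $\mathbb P$, the *bonds* $\phi_a=x_ax_{a+1}$ are independent, with mean $\rho$.

For a parity decoder we may assume, without changing the set of codewords, that the generator matrix has rank $N$. Among the linear forms defining the products $f_af_{a+1}$, at least $N-1$ are then independent. The corresponding bonds are independent and uniform under $\mathbb Q$. Thus
$$\mathrm{KL}(\mathbb P\Vert\mathbb Q)\ge(N-1)[\log2-h(p)].$$
Inserting this in (10) and letting $M\to\infty$ proves (B).

## V. Rounding corrections

We turn to (C). The idea is that a bond which reads few bits cannot have the right mean, because that mean is a dyadic multiple of $(1-2D)^2$. The difficulty is that the encoder may bias the bits of high degree. We handle this one scale of degrees at a time.

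Put $K_a=|\partial a\cup\partial(a+1)|$. We shall show that, under (4), all but a fraction $O(K^{-2})$ of the bonds satisfy
$$\varepsilon\ \ge\ K^{-31}\,4^{-K_a}.\tag{12}$$
Since $K_a\le2K$, this gives the first assertion of (C).

**Good bonds.** The *local variables* of bond $a$ are $e_a$, $e_{a+1}$, and its $K_a$ compressed bits. Let $\mathcal F_t$ be generated by those of these bits whose degree exceeds $2^t$, and let $j_t$ be the number of the other bits. Define
$$\Phi_t=\mathbb E_{\mathbb P}[\phi_a-\rho\,|\,\mathcal F_t],\qquad \Psi_t=\mathbb E_{\mathbb Q}[\phi_a-\rho\,|\,\mathcal F_t].$$
Let $\mathcal K_t$ be the $\mathbb P$-averaged conditional divergence between the laws of the local variables under $\mathbb P$ and $\mathbb Q$, given $\mathcal F_t$.

In the whole decoder, at most $KM2^{-t}$ bits have degree above $2^t$. The bonds are independent, so their mutual informations with these bits sum to at most $KM2^{-t}\log2$. Pinsker's inequality gives
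$$\sum_a\mathbb E_{\mathbb P}\Phi_t^2\le2KM2^{-t}.$$

Every other variable is local to at most $2^{t+1}$ bonds. Shearer's inequality [17] says that, relative to a product law, the divergences of marginals which cover each variable at most $2^{t+1}$ times sum to at most $2^{t+1}$ times the total divergence. Apply it given all the bits of degree above $2^t$. Convexity and (10) then give
$$\sum_a\mathcal K_t\le C2^tM\varepsilon .$$

By Markov's inequality, all but a fraction $O(K^{-2})$ of the bonds are *good*, meaning that
$$\mathbb E_{\mathbb P}\Phi_t^2\le K^42^{-t},\qquad \mathcal K_t\le K^42^t\varepsilon\qquad(0\le t\le5K).\tag{13}$$

Fix a good bond. We have $\mathbb E_{\mathbb Q}[\phi_a|\mathcal F_t]\in(1-2D)^22^{-j_t}\mathbb Z$, so (4) implies $|\Psi_t|\ge K^{-4}2^{-j_t}$ everywhere.

Let $t_*$ be the least $t\ge0$ with $2^{t/2-j_t}\ge K^8$. Then $1\le t_*\le5K$, and
$$2^{t_*}\le2K^{16}4^{K_a},\qquad 2^{j_{t_*}-j_t}\le2^{t_*-t}\quad(t\le t_*),\qquad |\Psi_{t_*}|\ge K^42^{-t_*/2}.\tag{14}$$
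To prove (12), it suffices to rule out $\varepsilon\le K^{-14}2^{-t_*}$. Suppose that this inequality holds.

**Comparison across scales.** By Markov's inequality, there is an atom of $\mathcal F_{t_*}$ on which the conditional versions of (13) hold for all $t\le t_*$, with $K^4$ replaced by $K_1=20K^5$. Condition both laws on this atom.

Let $G_t$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$, so that $G_{t_*}=1$. The divergence dominates the squared Hellinger distance. Hence, for $t<t_*$,
$$\mathbb E_{\mathbb Q}\big(\sqrt{G_t}-\sqrt{G_{t+1}}\big)^2\le K_12^{t+1}\varepsilon .\tag{15}$$
By (14), each atom of $\mathcal F_t$ has $\mathbb Q$-mass at least $2^{t-t_*}$. So the square in (15) is at most $40K^{-9}$ pointwise. Summing over the scales gives $1/2\le G_t\le2$ and $|G_t-G_{t+1}|\le1/K$.

Put $X_t=\mathbb E_{\mathbb P}|\Psi_t-\Phi_t|$. Pinsker's inequality gives $X_0\le\sqrt{2K_1\varepsilon}$. We also have the identity
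$$G_{t+1}(\Psi_{t+1}-\Phi_{t+1})=\mathbb E_{\mathbb Q}\big[G_{t+1}(\Psi_t-\Phi_t)+(G_{t+1}-G_t)\Phi_t\ \big|\ \mathcal F_{t+1}\big].$$
By (15) and the bound on $\Phi_t$,
$$\mathbb E_{\mathbb Q}(G_{t+1}-G_t)^2\le16K_12^t\varepsilon,\qquad \mathbb E_{\mathbb Q}\Phi_t^2\le2K_12^{-t}.$$
The scale cancels when we apply Cauchy–Schwarz, and
$$X_{t+1}\le(1+2/K)X_t+6K_1\sqrt\varepsilon .$$
Therefore $X_{t_*}\le CK^6\sqrt\varepsilon\le2^{-t_*/2}$. It follows that
$$|\Psi_{t_*}|\le X_{t_*}+|\Phi_{t_*}|\le(1+\sqrt{K_1})\,2^{-t_*/2}.$$
This contradicts (14) for large $K$, and proves (12).

**The threshold.** Suppose now that $\Lambda>\log4$. Choose $\nu,\nu'>0$ such that
$$\Lambda(1-\nu')>(1+\nu)\log4,\qquad 4\nu'<\rho\nu .$$
Assume that a $K$-local decoder has $\varepsilon\le e^{-K\Lambda(1-\nu')}$, with $K$ large.

By (12), every good bond has $K_a\ge(1+\nu)K$. So output $a$ reads at least $\nu K$ bits which output $a+1$ does not read. On the other hand, (11) gives $\sigma\ge(1-2\nu')K$. Hence some good bond $a$ satisfies
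$$\sum_{i\in\partial a,\ i\text{ light}}\mathbb P\big(a\in S_i(y)\big)\ge(1-3\nu')K .$$
For this bond there is therefore a light bit $i\in\partial a\setminus\partial(a+1)$ with $\mathbb P(a\notin S_i(y))\le3\nu'/\nu$.

Take $t$ with $K^2\le2^t<2K^2$. By (13), the law of the local variables is within total variation distance $o(1)$ of the law which equals $\mathbb P$ on $\mathcal F_t$ and equals $\mathbb Q$ conditionally on $\mathcal F_t$. Flipping $y_i$ preserves the latter law. It also preserves the event $a\in S_i(y)$, and reverses $\phi_a$ on this event. Consequently
$$\rho=\mathbb E_{\mathbb P}\phi_a\le3\nu'/\nu+o(1),$$
which contradicts the choice of $\nu'$. Thus $\varepsilon_K\ge e^{-K\Lambda(1-\nu')}$ for all large $K$, and (C) is proved.

## VI. Conclusions

For the symmetric Markov chain below $D_c$, correlations defeat the pure Parity Source Coder, but they do not destroy the exponential law. That law is recovered by a decoder in which a table chooses the shape of each block and one parity check chooses its orientation.

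Two effects limit the exponent. Flips of single compressed bits give the bound $\Lambda$, and the rounding of probabilities sets in at $\log4$. For almost every $D<D_c$, the first effect alone determines the exponent exactly when $\Lambda\le\log4$.

When $\Lambda>\log4$ and (4) holds, we have only placed the exponent between $\log4$ and $\log16$, and strictly below $\Lambda$. We have not treated $D\ge D_c$, nor found the optimal exponent for asymmetric sources. As in [1], these are theoretical capacities, and we give no fast encoding algorithm.

## References

1. S. Ciliberti and M. Mézard, The theoretical capacity of the Parity Source Coder, arXiv:cond-mat/0506652.
2. R. M. Gray, Information rates of autoregressive processes, IEEE Trans. Inf. Theory **16**, 412 (1970).
3. E. Martinian and M. J. Wainwright, Analysis of LDGM and compound codes for lossy compression and binning, arXiv:cs/0602046.
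4. A. G. Dimakis, M. J. Wainwright and K. Ramchandran, Lower bounds on the rate-distortion function of LDGM codes, arXiv:0808.2073.
5. S. Kudekar and R. Urbanke, Lower bounds on the rate-distortion function of individual LDGM codes, arXiv:0804.1697.
6. A. Mazumdar, V. Chandar and G. W. Wornell, Local recovery in data compression for general sources, Proc. ISIT (2015).
7. A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, On locally decodable source coding, arXiv:1308.5239.
8. K. Tatwawadi, S. Saeedi Bidokhti and T. Weissman, On universal compression with constant random access, Proc. ISIT (2018).
9. R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968).
10. A. Gupta and S. Verdú, Nonlinear sparse-graph codes for lossy compression, IEEE Trans. Inf. Theory **55**, 1961 (2009).
11. E. Viola, The complexity of distributions, SIAM J. Comput. **41**, 191 (2012).
12. D. M. Kane, A. Ostuni and K. Wu, Locality bounds for sampling Hamming slices, Proc. STOC (2024).
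13. M. Gromov and V. D. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. **105**, 843 (1983).
14. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
15. V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. **36**, 423 (1965).
16. H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. **20**, 1893 (1992).
17. M. Madiman and P. Tetali, Information inequalities for joint distributions, with interpretations and applications, IEEE Trans. Inf. Theory **56**, 2699 (2010).
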